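# TERMINATION AND ORDER OF CONVERGENCE OF RECURSIVE PRINCIPAL GEODESIC ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive principal geodesic analysis removes one geodesic direction at a time from data in the space of $n\times n$ positive definite matrices. In a linear space of the same dimension $M=n(n+1)/2$, nothing would be left after $M$ steps. This paper asks what curvature leaves behind. For $n\ge2$ and any $N\ge3$ points, the residual after $k$ steps is $O(\exp(-c\rho^k))$, where $\rho>1$ solves $\rho^d=\rho+2$ with $d=\min(N,M)-1$. This order is attained by some data sets whenever $N\ge\max(M,4)$. For small-scale distributions with a density bounded below on a convex support, well-separated variances and generic principal axes, the exact order of every residual in the scaling parameter is found. For $n\ge3$ the recursion never terminates on a compactly supported distribution with a density. On a totally geodesic submanifold it terminates for all finite data sets exactly when the curvature is constant. Corresponding rate results hold on $SO(3)$, with $\rho$ the golden ratio.

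**Keywords.** dimension reduction, principal geodesic analysis, positive definite matrices, data scaling, order of convergence

## 1. Introduction

Principal components can be found by locating the best-fitting line, removing it from the data, and repeating. Lazar [6] carried this recursion to the space $P(n)$ of positive definite matrices as an alternative to principal geodesic analysis [2], and called it *recursive principal geodesic analysis* (RPGA). He ran it for at most $\dim P(n)$ steps. We ask whether it ever exhausts the data and, if not, how quickly the remainder disappears.

The analogous recursion in Lie groups is due to Fletcher, Lu and Joshi [3]. Said, Courty, Le Bihan and Sangwine [9] implemented it on $SO(3)$ and noted that the number of steps is not bounded in advance by the dimension. Chakraborty, Seo and Vemuri [1] use a related recursion in constant curvature, where each step does lower the dimension. Lazar [6] and Lazar and Lin [7] expand projections and principal directions in a scaling parameter. We know of no earlier order of convergence for the residuals.

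The answer comes from a feedback effect. Let $\sigma_k$ be the size of the residual before step $k$. Through the curvature tensor, step $k$ can return variability of size $\sigma_k^2\sigma_{k+1}$ to the direction removed at step $k-1$. This variability waits until the larger components have been removed, which leads to the relation
$$\sigma_{k+d}\asymp\sigma_k^2\,\sigma_{k+1}.$$
As with the secant method [8], the order of convergence is then the root of a characteristic equation.

In sections 2 and 3 we fix notation, and in section 4 we estimate one step of RPGA. In section 5 we prove the upper bound for all finite data sets (Theorem 1) and show that its order is attained when $N\ge\max(M,4)$ (Theorem 2).

In section 6 we scale a continuous distribution by a small $\epsilon$. Under hypotheses on its density and covariance, we find the order in $\epsilon$ of all residuals at once (Theorem 3). Section 7 treats termination at arbitrary scale (Theorems 4 and 5), and section 8 treats $SO(3)$ (Theorem 6).

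## 2. Principal component analysis

Let $x$ be a bounded random vector in an inner product space of dimension $M$. A finite data set is regarded as a random vector with equal weights, and repeated points are allowed. Write $\|x\|=(\mathbb E|x|^2)^{1/2}$, and write $\|x\|_\infty$ for the essential supremum of $|x|$. The singular value decomposition is
$$x=\sum_{j=0}^{M-1}s_ju_jf_j,\qquad s_0\ge\dots\ge s_{M-1}\ge0 .$$
The *axes* $f_j$ are orthonormal vectors, and the *scores* $u_j$ with $s_j>0$ are orthonormal in $L^2$. If $s_j=0$, then $u_j$ may be any function of norm at most one that is orthogonal to the coordinates of $x$.

If $\|x-\tilde x\|\le\beta$, the standard perturbation bounds [10] are
$$|s_j-\tilde s_j|\le\beta,\qquad |s_j-\tilde s_l|\,\max\big(|\langle f_j,\tilde f_l\rangle|,\ |\mathbb E\,u_j\tilde u_l|\big)\le2\beta. \tag{1}$$
The second follows by adding and subtracting the quantities $s_j\langle f_j,\tilde f_l\rangle-\tilde s_l\mathbb E u_j\tilde u_l$ and $s_j\mathbb E u_j\tilde u_l-\tilde s_l\langle f_j,\tilde f_l\rangle$, each of which has modulus at most $\beta$. Signs of axes and scores are chosen as convenient throughout.

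## 3. Background on $P(n)$

Give $P(n)$ the metric that is invariant under $p\mapsto gpg^\top$ and equals $\langle x,y\rangle=\operatorname{tr}(xy)$ at the identity $\mathrm I$. Let $X=\exp\mathfrak p$ be a complete totally geodesic submanifold through $\mathrm I$, of dimension $M$. The main case is $X=P(n)$. For $x,y\in\mathfrak p$ put
$$x\ominus y=\log\big(e^{-y/2}e^xe^{-y/2}\big)\in\mathfrak p,\qquad J_xy=[x,[x,y]],\qquad S(x)=\frac{\sinh(\operatorname{ad}_x/2)}{\operatorname{ad}_x/2}=1+\frac{J_x}{24}+\cdots.$$

We use the following standard facts [4, 5].

- The distance from $e^x$ to $e^y$ is $|x\ominus y|$.
- The derivative of $\exp$ at $x$ is $h\mapsto e^{x/2}(S(x)h)e^{x/2}$.
- Orthonormal $v,w$ span a plane of sectional curvature $-\frac14\langle J_vw,w\rangle\le0$.
- The Hessian at $\mathrm I$ of half the squared distance to $e^y$ is $(\operatorname{ad}_y/2)\coth(\operatorname{ad}_y/2)$. Its eigenvalues lie in $[1,1+|y|]$.

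For $M\ge3$, call an orthonormal basis $e_1,\dots,e_M$ of $\mathfrak p$ *admissible* if
$$\langle J_{e_j}e_{j+1},e_{j-1}\rangle\ne0\quad\text{for all } j, \tag{2}$$
with indices taken modulo $M$. The next lemma rests on a classical observation of É. Cartan.

**Lemma 1.** *If $X$ does not have constant curvature, then $M\ge3$ and almost every orthonormal basis is admissible. This applies to $P(n)$ for $n\ge2$.*

*Proof.* A homogeneous space of dimension at most two has constant curvature, so $M\ge3$. Suppose $\langle J_vw,z\rangle=0$ for all orthonormal triples. Then $J_v$ is a scalar $\kappa(v)$ on $v^\perp$, and $\kappa(v)=\kappa(w)$ when $v\perp w$. Any two unit vectors have a common perpendicular, so $\kappa$ is constant, a contradiction. Each expression in (2) is therefore a nonzero analytic function on each component of the space of orthonormal bases. Finally, $P(n)$ has both flat and curved planes when $n\ge2$. ∎

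## 4. Recursive principal geodesic analysis

For a unit vector $v\in\mathfrak p$, let $t_v(x)$ be the unique minimizer of $t\mapsto|x\ominus tv|$, and put $r_v(x)=x\ominus t_v(x)v$. The minimizer is characterized by $\langle r_v(x),v\rangle=0$.

Let the data be $e^{x_1}$, where $x_1$ is a bounded random vector in $\mathfrak p$ with $\mathbb Ex_1=0$. Thus the intrinsic mean is $\mathrm I$. In this notation the procedure of [6], without its stopping rule, is as follows.

**RPGA.** For $k=1,2,\dots$:

I. Choose a unit vector $v_k\in\mathfrak p$ minimizing $\|r_v(x_k)\|$, and put $r_k=r_{v_k}(x_k)$.

II. Let $e^{m_k}$ be the intrinsic mean of $e^{r_k}$.

III. Put $x_{k+1}=r_k\ominus m_k$, so that $\mathbb Ex_{k+1}=0$.

All results hold for every choice of minimizers. Put $\sigma_k=\|x_k\|$, and say that RPGA *terminates* if some $\sigma_k$ is zero.

With $t_j=t_{v_j}(x_j)$ and $G_k=e^{t_1v_1/2}e^{m_1/2}\cdots e^{t_{k-1}v_{k-1}/2}e^{m_{k-1}/2}$, we have $e^{x_1}=G_ke^{x_k}G_k^\top$. So $\sigma_k$ is the root mean square distance from the data to their reconstruction $G_kG_k^\top$ from $k-1$ coefficients.

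### 4.1. Decrease of variance

**Lemma 2.** *We have $|m_k|\le|\mathbb Er_k|$ and*
$$\sigma_{k+1}^2+|m_k|^2\le\|r_k\|^2\le\Big(1-\frac1{M(1+\|x_k\|_\infty)}\Big)\sigma_k^2 .$$
*Moreover $\sigma_k\to0$.*

*Proof.* Half the mean squared distance to $e^{r_k}$ is $1$-strongly convex and has gradient $-\mathbb Er_k$ at $\mathrm I$. This gives the bound on $m_k$ and the left inequality.

The function $\frac12|x\ominus tv|^2$ has derivative $-\langle x,v\rangle$ at $t=0$. Between $0$ and $t_v(x)$ its second derivative is at most $1+|x|$. Hence
$$|r_v(x)|^2\le|x|^2-\langle x,v\rangle^2/(1+|x|).$$
Taking $v$ to be the first axis of $x_k$ gives the right inequality.

It follows that $\sum|m_k|^2\le\sigma_1^2$. Since $\|x_{k+1}\|_\infty\le\|x_k\|_\infty+|m_k|$, we get $\|x_k\|_\infty\le\|x_1\|_\infty+\sigma_1\sqrt k$. The product of the contraction factors therefore tends to zero. ∎

### 4.2. Expansion of one step

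Write $x=\alpha v+w$ with $w\perp v$. By the implicit function theorem, $t_v$ and $r_v$ extend holomorphically to a ball about $0$ in the complexification of $\mathfrak p$, uniformly in the real unit vector $v$. On a smaller ball,
$$r_v(x)=w+\tfrac1{24}\alpha^2J_vw+O(|\alpha|^4|w|+|\alpha||w|^2),\qquad t_v(x)=\alpha+O(|\alpha||w|^2). \tag{3}$$
Indeed, $(t_v,r_v)=(\alpha,w)$ when $\alpha=0$ or $w=0$. At $w=0$ the derivative in $w$ is $(0,S(\alpha v))$, because $S(\alpha v)$ preserves $v^\perp$. All remaining terms are divisible by $\alpha$ and at least quadratic in $w$.

Similarly,
$$r\ominus m=r-m+O\big(|r||m|(|r|+|m|)\big), \tag{4}$$
since the error is odd in $(r,m)$ and vanishes when $r=0$ or $m=0$.

Now let $v$ be optimal for a random vector $x$, and put $t=t_v(x)$ and $r=r_v(x)$. Varying $v$ in a direction $h\perp v$ with $t$ held fixed gives $\mathbb E\langle r,tS(tv)h\rangle=0$. As $S(tv)$ is self-adjoint and preserves $v^\perp$,
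$$\mathbb E[\,t\,S(tv)\,r\,]=0. \tag{5}$$

**Lemma 3.** *There are $c,C>0$, depending only on $X$, with the following property. Let $x\mapsto x'$ be a step of RPGA with $0<\|x\|_\infty\le c$. Put $\omega^2=\sum_{j\ge1}s_j(x)^2$ and $\beta=\|x\|_\infty^2\,\omega$. Then:*

(a) *$|m|\le C\beta$, $\|x'-w\|\le C\beta$ and $\omega\le2\|x'\|$.*

(b) *$v$ is an axis of some $\tilde x$ with $\|\tilde x-x\|\le C\beta$, and its singular value is at least $s_0(x)-C\beta$.*

(c) *$s_j(x')\le s_{j+1}(x)+C\beta$ for $0\le j\le M-2$.*

(d) *$|\langle x',v\rangle|\le C|m|(|r|^2+\|r\|_\infty^2)$ pointwise. This also holds when the same step is applied to a small complex point.*

*Proof.* By (3), $|r_v(x)-w|\le C|x|^2|w|$ for every unit vector $v$. Comparing the optimal $v$ with the first axis of $x$ gives
$$\omega^2\le\|w\|^2\le(1+C\|x\|_\infty^2)\,\omega^2 .$$
Thus $\|r-w\|\le C\beta$. Since $\mathbb Ew=0$, Lemma 2 and (4) give (a).

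Next, $s_0^2-\|\alpha\|^2=\|w\|^2-\omega^2\le C\beta s_0$, so $\|\alpha\|\ge s_0-C\beta\ge s_0/2$. By (3), $|\alpha w-tS(tv)r|\le C|x|^3|w|$. Then (5) gives $|\mathbb E\,\alpha w|\le Cs_0\beta$. Set
$$\tilde w=w-\alpha\,\mathbb E[\alpha w]/\|\alpha\|^2,\qquad \tilde x=\alpha v+\tilde w .$$
As $\mathbb E\,\alpha\tilde w=0$, this proves (b).

The singular values of $\tilde w$ in $v^\perp$ are those of $\tilde x$ with $\|\alpha\|$ deleted, and the deleted value is within $C\beta$ of the largest. Hence $s_j(\tilde w)\le s_{j+1}(\tilde x)+C\beta$, and (c) follows from (a) and (1).

Finally, (4) gives $\langle x',v\rangle=-\langle m,v\rangle+O(|r||m|(|r|+|m|))$. Taking expectations, and using $|m|\le\|r\|_\infty$, gives $|\langle m,v\rangle|\le C|m|\|r\|_\infty^2$. This proves (d). ∎

## 5. Order of convergence

For $d\ge2$ define
$$a_1=\dots=a_{d+1}=1,\qquad a_{k+d}=2a_k+a_{k+1}\quad(k\ge2), \tag{6}$$
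and let $\rho>1$ be the positive root of $\rho^d=\rho+2$. By induction, $a_k$ is nondecreasing and $\rho^{k-d-1}\le a_k\le\rho^{k-1}$. Table 1 lists two cases.

| Space | $d$ | $\rho$ | $a_1,a_2,\dots$ |
|---|---|---|---|
| $P(2)$ | 2 | $2$ | 1, 1, 1, 3, 5, 11, 21, 43, … |
| $P(3)$ | 5 | $1.267\ldots$ | 1, 1, 1, 1, 1, 1, 3, 3, 3, 3, 5, 9, 9, 9, 11, 19, … |

TABLE 1. Orders and exponents for $d=M-1$

### 5.1. The upper bound

**Theorem 1.** *Let $N,M\ge3$ and $d=\min(N,M)-1$. There is $A=A(X,N)$ such that every $N$-point data set with $A\sigma_1\le1$ satisfies*
$$\sigma_k\le(A\sigma_1)^{a_k}\qquad(k\ge1).$$
*Every $N$-point data set, of any scale, satisfies $\sigma_k=O(\exp(-c\rho^k))$ for some $c>0$ depending on the data.*

*Proof.* We have $\|x_k\|_\infty\le\sqrt N\sigma_k$, and $\sigma_k$ is nonincreasing. For large $A$, Lemma 3 therefore applies at every step with $\sigma_k>0$, and $\beta\le C\sigma_k^2\sigma_{k+1}$. Using part (c) $d$ times,
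$$\sigma_{k+d}\le C\big(s_d(x_k)+\sigma_k^2\sigma_{k+1}\big).$$

If $N\le M$ then $s_d(x_k)=0$, since $N$ centered points span at most $N-1$ dimensions. Otherwise $s_d$ is the smallest singular value, and parts (a) and (d) give
$$s_d(x_k)\le\|\langle x_k,v_{k-1}\rangle\|\le C\sigma_{k-1}^2\sigma_k^3\qquad(k\ge2).$$
For large $A$, the numbers $\tau_k=A\sigma_k$ thus satisfy
$$\tau_{k+d}\le\max\big(\tau_k^2\tau_{k+1},\ \tau_{k-1}^2\tau_k^3\big)\qquad(k\ge2).$$

Now $a_{k+1}\le2a_{k-1}+a_k$. This is clear for $k=2$, and for $k\ge3$ the right side is $a_{k+d-1}$. Hence $2a_{k-1}+3a_k\ge a_{k+d}$, and $\tau_k\le\tau_1^{a_k}$ by induction.

For data of any scale, Lemma 2 gives an index at which $A\sigma_k\le1/2$. Apply the first assertion from that index on. ∎

### 5.2. Data sets attaining the order

**Theorem 2.** *Suppose $X$ does not have constant curvature. Let $N\ge\max(M,4)$ and $d=M-1$. There is an $N$-point data set for which RPGA does not terminate and, for some $C$,*
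$$C^{-1}\sigma_k^2\sigma_{k+1}\le\sigma_{k+d}\le C\sigma_k^2\sigma_{k+1}\qquad(k\ge1). \tag{7}$$
*In particular $\log(1/\sigma_k)\asymp\rho^k$. If $N=M$, this holds on a nonempty open set of centered data sets.*

*Proof.* We use $M$ points, the last repeated $N-M+1$ times. The centered functions on these $M$ atoms form a $d$-dimensional subspace $H$ of $L^2$.

The function $\mathbb Eu^4$ is not constant on the unit sphere of $H$. It equals $N/2$ at the normalized difference of the indicators of the first two atoms. It equals $N^2/(N-1)-3$ at the standardized indicator of the first atom. These values agree only for $N=2,3$. Differentiating along the sphere, we find an orthonormal pair with $\mathbb Eu^3u'\ne0$. By analyticity, almost every orthonormal basis $u_0,\dots,u_{d-1}$ of $H$ then satisfies
$$\mathbb E\,u_j^3u_{j+1}\ne0\quad\text{for all } j \text{ modulo } d. \tag{8}$$

Fix such a basis and an admissible basis of $\mathfrak p$. Fix also neighborhoods of their cyclic shifts on which the quantities in (2) and (8) are bounded away from zero. Consider a state
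$$x=\sum_{j=0}^{d-1}s_ju_jf_j$$
whose bases $(u_0,\dots,u_{d-1})$ and $(f_0,\dots,f_d)$ lie in these neighborhoods. Put
$$\delta=s_0^2s_1,\qquad \vartheta_j=s_{j+1}/s_j\quad(j\le d-2),\qquad\vartheta_{d-1}=\delta/s_{d-1},$$
and suppose that $\eta=\max_j\vartheta_j$ is small. Note that $s_0^2\le\eta$.

Lemma 3(b) and (1) give $|v-f_0|\le C\delta/s_0$. Hence $t=s_0u_0+O(\delta)$, and both $r$ and $x'$ equal $\sum_{j\ge1}s_ju_jf_j+O(\delta)$. By (5),
$$\mathbb E[tr]=-\tfrac1{24}\mathbb E[t^3J_vr]+O(s_0^5s_1).$$
Since $\mathbb Eu_0=0$, (4) gives $\mathbb E[u_0x']=\mathbb E[u_0r]+O(\delta s_1^2)$. The coordinates of $x'$ lie in $H$, so $x'=\sum_{j=0}^{d-1}u_jg_j$ with $g_j=\mathbb E[u_jx']$. The preceding estimates give
$$\frac{g_0}{\delta}=-\frac{\mathbb E[u_0^3u_1]}{24}\,J_{f_0}f_1+O(\eta),\qquad \frac{g_j}{s_j}=f_j+O(\eta)\quad(1\le j\le d-1).$$

The vector $J_{f_0}f_1$ is orthogonal to $f_0$, and by (2) its $f_d$-component is bounded away from zero. So the $g_j$ span a hyperplane within $O(\eta)$ of $f_0^\perp$, and
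$$s_0'\cdots s_{d-1}'=|g_0\wedge\dots\wedge g_{d-1}|\asymp s_1\cdots s_{d-1}\,\delta .$$
By (1), $s'_{j-1}=s_j+O(\delta)$ for $1\le j\le d-1$. Therefore $s'_{d-1}\asymp\delta$.

Also by (1), $(u'_{j-1},f'_{j-1})=(u_j,f_j)+O(\eta)$ for these $j$. Orthogonality in $H$ and in the hyperplane then gives
$$u'_{d-1}=u_0+O(\eta),\qquad f'_{d-1}=f_d+O(\eta),\qquad f'_d=f_0+O(\eta).$$
Thus both bases are shifted cyclically, up to an error $O(\eta)$.

The new ratios satisfy $\vartheta'_j\le C\vartheta_{j+1}$ for $j\le d-2$, and $\vartheta'_{d-1}\le Cs_1^3/\delta=C\vartheta_0^2$, where we take $C\ge1$. Hence $W=\max_j(2C)^j\vartheta_j$ satisfies $W'\le W/2$ when $W$ is small.

Start from the fixed bases with $s_j=\epsilon\tau^j$, taking first $\tau$ and then $\epsilon$ small. The errors in the bases add up to at most a constant times the initial $W$. So the bases never leave the chosen neighborhoods, and the estimates hold at every step. When $N=M$, the initial requirements are open conditions on the data.

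Finally, $\sigma_k\asymp s_0(x_k)$, $\sigma_{k+1}\asymp s_1(x_k)$ and $\sigma_{k+d}\asymp s_{d-1}(x_{k+1})$, which proves (7). By induction $\sigma_k/C\ge(\sigma_{d+1}/C)^{a_k}$, and Theorem 1 supplies the opposite bound. ∎

For diffusion tensors, that is, for $P(3)$, the worst-case order is therefore $1.267\ldots$ for every $N\ge6$.

## 6. Residuals in a scaling parameter

In Theorem 2 the scores cycle because they are confined to a space of dimension $d$. For a continuous distribution they behave like polynomials of growing degree, and each new score might be almost cancelled by the earlier ones. We exclude this by counting complex zeros.

Let $\xi=(\xi_1,\dots,\xi_M)$ have mean zero and identity covariance. Assume that it has a density which vanishes outside a convex body $K$ and is bounded below by a positive constant on $K$.

**Theorem 3.** *Let $M\ge3$ and $d=M-1$, let $\xi$ be as above, and let $e_1,\dots,e_M$ be admissible. There is $\eta>0$ with the following property. Suppose*
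$$q=\sum_{j=1}^M\lambda_j\xi_je_j,\qquad 0<\lambda_{j+1}\le\eta\lambda_j\quad(j<M).$$
*Then there are $c,C,\epsilon_0>0$ such that RPGA started from $x_1=\epsilon q$ satisfies*
$$(c\epsilon)^{a_k}\le\sigma_k\le(C\epsilon)^{a_k}\qquad\text{for all }k\ge1\text{ and }0<\epsilon\le\epsilon_0 .$$
*For each such $\epsilon$ and suitable signs, $(v_{lM+1},\dots,v_{lM+M})$ converges to an orthonormal basis as $l\to\infty$.*

The proof occupies the rest of this section.

### 6.1. Sizes and degrees

Absorb $\epsilon$ into the $\lambda_j$. For small $\epsilon$ we then also have $\lambda_1^2\lambda_2\le\eta\lambda_M$. With a constant $C_0\ge1$, define for $j\le M$ and $k\ge2$
$$\begin{aligned}
\Lambda_j&=\lambda_j,&\Lambda_{k+d}&=\Lambda_k^2\Lambda_{k+1},\\
b_j&=M+j,& b_{k+d}&=2b_k+b_{k+1},\\
B_j&=C_0,& B_{k+d}&=C_0\,b_{k+d}^M\,B_k^2B_{k+1},
\end{aligned}$$
and put $T_l=B_l\Lambda_l$ and $\theta=1-1/(2M)$. Induction gives
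$$\Lambda_{l+1}\le\eta^{a_l}\Lambda_l,\qquad\Lambda_l^2\le\eta^{a_l},\qquad a_l\le b_l\le2Ma_l,\qquad b_l\le\theta b_{l+1}. \tag{9}$$

We choose first $C_0$ large, then a radius $R$ large, and then $\eta$ small. In the proof:

- $C$ denotes constants depending only on $X$, $\xi$ and the basis;
- $A$ denotes constants that may also depend on $C_0$;
- $A_R$ denotes constants that may depend on $R$ as well.

None of these depends on $k$, $\eta$ or the $\lambda_j$.

The ratio $b_l^{-1}\log B_l$ exceeds the maximum of its predecessors by at most $b_l^{-1}\log(C_0b_l^M)$, which is summable. Hence $B_l\le A^{b_l}$. Since $b_{k+d}\le Ca_k$, we also have
$$\sup_k A_R^{\,b_{k+d}}\,\eta^{a_k/2}\to0\quad\text{as }\eta\to0. \tag{10}$$

Once the vectors $v_j$ and $m_j$ are fixed, $x_k$ is a function of $\xi$. We will extend it to the polydisc
$$\Omega=\{\zeta\in\mathbb C^M:|\zeta_j|\le R^{b_j}\}\supset K .$$
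Write $|y|_\Omega$ for the supremum of $|y|$ on $\Omega$, and put $\Gamma(z)=(z^{b_1},\dots,z^{b_M})$. A function $y$ holomorphic near $\Omega$ has *type $l$ with slack $\gamma$* if

(i) $\|y\|_\infty\le\gamma T_l$;

(ii) $|y|_\Omega\le\gamma T_lR^{b_l}$;

(iii) $|y\circ\Gamma|\ge R^{b_l}\Lambda_l/(\gamma B_l)$ on $|z|=R$, and $y\circ\Gamma$ has exactly $b_l$ zeros in $|z|<R$, counted with multiplicity.

**Lemma 4.** *Let $\gamma\le2^M$ and let $R$ be large. If $y$ satisfies* (ii), *then*
$$\|y\|_\infty\le Cb_l^M\big(\|y\|+R^{-b_l}\Lambda_l\big). \tag{11}$$
*If $y$ also satisfies* (iii), *then $\|y\|\ge A^{-b_l}\Lambda_l$.*

*Proof.* Markov's inequality on a convex body [11] states that a real polynomial $Q$ of degree at most $D$ has $\sup_K|\nabla Q|\le CD^2\sup_K|Q|$. Thus $|Q|$ is at least half its maximum on a part of $K$ of volume at least $D^{-2M}/C$. It follows that $\|Q\|_\infty\le CD^M\|Q\|$, and this extends to complex coefficients.

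Let $Q$ be the Taylor polynomial of $y$ of degree $3b_l$. Apply Cauchy's estimates to $z\mapsto y(z\zeta)$ for $\zeta\in K$. For large $R$ they give
$$\|y-Q\|_\infty\le2|y|_\Omega(C/R)^{3b_l}\le R^{-b_l}\Lambda_l .$$
This proves (11).

Now let $z_1,\dots,z_{b_l}$ be the zeros of $\phi=y\circ\Gamma$ in the disc. The function
$$\phi(z)\prod_i\frac{R^2-\bar z_iz}{R^2(z-z_i)}$$
has no zeros in $|z|\le R$. On the boundary its modulus is $|\phi|R^{-b_l}\ge\Lambda_l/(\gamma B_l)$. By the minimum modulus principle,
$$|\phi(z)|\ge\frac{\Lambda_l}{\gamma B_l2^{b_l}}\prod_i|z-z_i|\qquad(|z|\le R).$$

Since $0$ is interior to $K$, there is a fixed $\tau\in(0,1)$ with $\Gamma([-\tau,\tau])\subset K$. By Chebyshev's theorem, a monic polynomial of degree $b_l$ reaches modulus at least $(\tau/2)^{b_l}$ on this interval. So $\|y\|_\infty\ge A^{-b_l}\Lambda_l$ with $A$ independent of $R$. For large $R$, (11) turns this into the stated bound on $\|y\|$. ∎

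### 6.2. The induction

We show that for each $k\ge2$ the function $x_k$ is holomorphic near $\Omega$ and can be written
$$x_k=\sum_{j=0}^dy_jf_j,$$
where $f_0,\dots,f_d$ is a real orthonormal basis and the following hold.

H1. The functions $y_0,\dots,y_{d-1}$ are orthogonal in $L^2$, and $y_j$ has type $k+j$ with slack $2^{d-j}$ for $j<d$.

H2. $\|y_d\|_\infty\le T_k^2T_{k+1}$ and $|y_d|_\Omega\le R^{2b_k}T_k^2T_{k+1}$.

H3. $|f_j-e_{k+j}|\le\sum_{i<k}\eta^{a_i/2}$ for all $j$, with indices of $e$ taken modulo $M$.

We give the inductive step first and the start afterwards. Assume H1–H3, write $x=x_k$, and put
$$b=b_{k+d},\qquad\delta=\Lambda_{k+d},\qquad\Delta=T_k^2T_{k+1},$$
so that $\delta\le\Delta\le A^b\delta$.

By Lemma 4, $A^{-b}\Lambda_{k+j}\le\|y_j\|\le A^b\Lambda_{k+j}$ for $j<d$. By (9) and (10), each term of the list $\|y_0\|,\dots,\|y_{d-1}\|,\Delta$ is then as small a fraction of the preceding term as we wish. The same is true of the sequence $T_l$. Also $|x|_\Omega\le CT_kR^{b_k}$ is small, so (3) and (4) apply on $\Omega$ and $x'$ is holomorphic near $\Omega$.

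*The direction.* We have $\|x\|_\infty\le CT_k$ and $\omega\le\|x-y_0f_0\|\le CT_{k+1}$. So $\beta\le C\Delta$ in Lemma 3. Applying (1) to $\tilde x$ and $x-y_df_d$, and using Lemma 3(a), we get
$$|v-f_0|\le C\Delta/\|y_0\|,\qquad|m|\le C\Delta. \tag{12}$$
Rotate $f_0$ to $v$ in their common plane. This carries $f_1,\dots,f_d$ to an orthonormal basis $g_1,\dots,g_d$ of $v^\perp$ with $|g_j-f_j|\le|v-f_0|$.

*The residual.* Call a function $Z$ *minor* if
$$\|Z\|\le C\Delta\quad\text{and}\quad|Z|_\Omega\le A^bR^{\theta b}\delta .$$
The function $y_d$ is minor, since $2b_k\le\frac23b\le\theta b$. Functions bounded on $\Omega$ by $C\Delta$ are minor. So are functions bounded pointwise by $C\Delta|x|/\|y_0\|$, or by $C\Delta|y_j|/\|y_j\|$ with $j<d$. These last two cases use Lemma 4 and $b_{k+j}\le\theta b$.

By (12), the functions $\alpha-y_0$ and $w-\sum_{j=1}^{d-1}y_jg_j$ are minor. It follows from (9) that each of
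$$|\alpha^2J_vw-y_0^2y_1J_{f_0}f_1|,\qquad|\alpha|^4|w|,\qquad|\alpha||w|^2$$
is at most $A_R^b\eta^{a_k}\delta\le\delta$ on $\Omega$. Thus (3), (4) and (12) give
$$x'=\sum_{j=1}^{d-1}y_jg_j+\frac{y_0^2y_1}{24}J_{f_0}f_1+\text{minor}. \tag{13}$$

*The new axes.* Put $f'_d=v$. Let $f'_0,\dots,f'_{d-1}$ be the axes of the orthogonal projection of $x'$ to $v^\perp$, and put $y'_j=\langle x',f'_j\rangle$. Then $y'_0,\dots,y'_{d-1}$ are orthogonal in $L^2$.

The projection is within $C\Delta$ of $\sum_{j=1}^{d-1}y_jg_j$ in $L^2$. By (1) and the separation of the norms $\|y_j\|$,
$$\big|\langle g_j,f'_{l-1}\rangle-\mathbf 1_{j=l}\big|\le C\Delta/\|y_j\|\qquad(1\le j<d,\ 1\le l\le d). \tag{14}$$
Hence $|f'_{l-1}-f_l|$ and $|f'_d-f_0|$ are at most $C\Delta/\|y_{d-1}\|\le\eta^{a_k/2}$. This gives H3 at $k+1$.

Combining (13) and (14),
$$y'_{l-1}=\mathbf 1_{l<d}\,y_l+\kappa_l\,y_0^2y_1+\text{minor},\qquad\kappa_l=\tfrac1{24}\langle J_{f_0}f_1,f'_{l-1}\rangle. \tag{15}$$
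For $l<d$ this gives $|y'_{l-1}-y_l|_\Omega\le A_R^b\eta^{a_k}\Lambda_{k+l}$. By (10) and Rouché's theorem, $y'_{l-1}$ still has type $k+l$, with its slack at most doubled, as H1 allows.

*The new score.* For small $\eta$, admissibility and H3 give $C^{-1}\le|\kappa_d|\le C$. The function $(\kappa_dy_0^2y_1)\circ\Gamma$ has $2b_k+b_{k+1}=b$ zeros in the disc. On $|z|=R$ its modulus is at least
$$R^b\delta/(CB_k^2B_{k+1})\ \ge\ A^{-b}R^b\delta .$$

The constants $A$ do not depend on $R$. We may therefore choose $R$, independently of $k$, so that the minor term in (15) is everywhere less than half this lower bound. For large $C_0$, Rouché's theorem shows that $y'_{d-1}$ satisfies (iii) with $l=k+d$ and slack $1$. The bound $|y_0^2y_1|_\Omega\le C\Delta R^b$ gives (ii). Finally $\|y'_{d-1}\|\le C\Delta$, so (11) gives
$$\|y'_{d-1}\|_\infty\le Cb^M\Delta\le T_{k+d},$$
which is (i). This completes H1 at $k+1$.

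*The last coordinate.* We have $\|r\|_\infty\le CT_{k+1}$ and $|r|_\Omega\le CT_{k+1}R^{b_{k+1}}$. For large $C_0$, (12) gives $C|m|\le T_{k+d}\le T_{k+2}$. Lemma 3(d) now gives H2 at $k+1$.

*The start.* At $k=1$ take $f_j=e_{j+1}$ and $y_j=\lambda_{j+1}\zeta_{j+1}$ for $0\le j\le d$. These $d+1$ functions are orthogonal, and for large $C_0$ each $y_j$ has type $j+1$ with slack $1$. Put $\delta=\lambda_1^2\lambda_2\le\eta\lambda_M$.

As before, $|v-f_0|\le A\delta/\lambda_1$ and $|m|\le A\delta$. So $x_2$ differs from $\sum_{j=1}^dy_jg_j$ by at most $A_R\delta$ on $\Omega$. Define the new axes as above. Then (1) gives (14) for all $1\le j,l\le d$, with right side $A_R\delta/\|y_j\|$. Hence
$$|y'_{l-1}-y_l|_\Omega\le A_R\eta\lambda_M,\qquad|f'_{l-1}-f_l|\le A_R\eta\qquad(1\le l\le d).$$
This gives H1 and H3 at $k=2$. H2 follows from Lemma 3(d), since $C|m|\le A\eta\lambda_M\le T_3$.

### 6.3. Conclusion of the proof

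Lemma 4, H1 and H2 give $A^{-b_k}\Lambda_k\le\sigma_k\le A^{b_k}\Lambda_k$. This is also clear for $k=1$. Here $b_k\le2Ma_k$, and $\Lambda_k$ is a monomial of degree $a_k$ in the $\lambda_j$. Restoring $\epsilon$ gives the bounds of Theorem 3.

At step $k$ the basis is shifted cyclically with error at most $\eta^{a_k/2}$, and $v_k$ is its new last vector. These errors are summable, which proves the statement about the directions. ∎

## 7. Termination

### 7.1. Finite data sets

The sufficiency of constant curvature in the next theorem is the principle used in [1].

**Theorem 4.** *RPGA on $X$ terminates for every finite data set if and only if $X$ has constant curvature. In that case $\sigma_{M+1}=0$.*

*Proof.* Necessity follows from Theorem 2.

In constant curvature, $\exp V$ is totally geodesic for every subspace $V\subset\mathfrak p$. Also, the distance from $e^x\neq \mathrm I$ to the geodesic $\{e^{tv}\}$ increases strictly with the angle between the lines $\mathbb Rx$ and $\mathbb Rv$.

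Suppose $x_k$ takes values in $V$ and $\sigma_k>0$. By Lemma 2, $v_k$ is not orthogonal to all the data. If $v_k\notin V$, its normalized projection to $V$ would fit strictly better. So $v_k\in V$, and then $r_k$, $m_k$ and $x_{k+1}$ lie in $V\cap v_k^\perp$. The dimension thus drops at every step. ∎

### 7.2. Distributions with a density

For $n\ge3$, curvature stops the dimension from dropping more than twice, whatever the scale.

**Theorem 5.** *Let $X=P(n)$ with $n\ge3$, and let $x_1$ be bounded, centered and have a density. For every $k\ge2$, the law of $e^{x_k}$ is absolutely continuous with respect to volume on a submanifold of dimension $M-1$ or $M-2$. In particular, RPGA does not terminate.*

We first prove an algebraic lemma.

**Lemma 5.** *Let $n\ge3$, and let $v,h$ be symmetric with $v$ not scalar. Suppose that $\langle v,J_xh\rangle=\langle v,J_x^2h\rangle=0$ for every traceless symmetric $x\perp v$. Then $h$ is scalar.*

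*Proof.* We may assume that $v$ and $h$ are traceless and that $v$ is diagonal. Put
$$Q(x)=\langle v,J_xh\rangle=\operatorname{tr}\big([x,v]^\top[x,h]\big),$$
and let $F_{ij}=E_{ij}+E_{ji}$ for $i\ne j$, where the $E_{ij}$ are matrix units. Then
$$0=Q(F_{ij})=2(v_{ii}-v_{jj})(h_{ii}-h_{jj}).$$
As $v$ is not scalar, all diagonal entries of $h$ agree, so they vanish. This holds in every orthonormal eigenbasis of $v$. Hence $h_{ij}=0$ whenever $v_{ii}=v_{jj}$.

For traceless diagonal $D\perp v$,
$$0=Q(F_{ij}+D)=2(v_{jj}-v_{ii})(D_{ii}-D_{jj})h_{ij}.$$
So $h_{ij}\ne0$ forces $v$ to be a multiple of $E_{ii}-E_{jj}$. If $h\neq0$, we may therefore rescale and relabel so that $v=E_{11}-E_{22}$ and $h=F_{12}$.

Take $x=sF_{13}+tF_{23}$ and $z=(s,t,0,\dots,0)^\top$. For symmetric $g$ supported in the upper $2\times2$ block,
$$J_xg=zz^\top g+gzz^\top-2(z^\top gz)E_{33}.$$
Since $vh$ is skew-symmetric, this gives
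$$\langle v,J_x^2h\rangle=\langle J_xv,J_xh\rangle=6(z^\top vz)(z^\top hz)=12\,st(s^2-t^2).$$
This is not identically zero, a contradiction. ∎

*Proof of Theorem 5.* Let $Y$ be $P(n)$ or its determinant-one submanifold $P_1(n)$. For a unit vector $u$ tangent to $Y$ at $\mathrm I$, put $H_u=Y\cap\exp(u^\perp)$.

The map $(t,p)\mapsto e^{tu/2}pe^{tu/2}$ is an analytic diffeomorphism $\mathbb R\times H_u\to Y$, since it parametrizes the normal exponential map of a geodesic. Removal of $u$ is the projection $\Phi_u:Y\to H_u$. It sends absolutely continuous laws on $Y$ to absolutely continuous laws on $H_u$. Its fibers are the integral curves of the vector field $p\mapsto up+pu$.

Now consider an absolutely continuous law on a hypersurface $gH_vg^\top\subset Y$, with $v$ not scalar. If the field is not everywhere tangent to this hypersurface, then by analyticity it is transverse almost everywhere. The restriction of $\Phi_u$ is then a local diffeomorphism almost everywhere, and the image law is absolutely continuous on $H_u$.

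Suppose instead that the field is everywhere tangent. Write $g^{-1}ug=h+z$, with $h$ symmetric and $z$ skew-symmetric. After pulling back by $g$, the field in the coordinate $x=\log p$ is
$$[z,x]+\operatorname{ad}_x\coth(\operatorname{ad}_x/2)\,h=2h+[z,x]+\tfrac16J_xh-\tfrac1{360}J_x^2h+\cdots.$$
Each homogeneous term must be orthogonal to $v$ on the linear space $\log H_v$. By Lemma 5, $h$ is scalar. As $h+z$ has real eigenvalues, $z=0$, so $u$ is scalar. The constant term then gives $\operatorname{tr}v=0$. Thus *tangency everywhere requires that $u$ be scalar and $v$ traceless*.

Demeaning is an isometry of the form $p\mapsto gpg^\top$. So until a scalar direction is used, every law after the first is absolutely continuous on a hypersurface $gH_vg^\top$ of $P(n)$.

The first use of a scalar direction sends the data to $P_1(n)$. If this is the first step, or if the previous direction $v$ has nonzero trace, the new law is absolutely continuous on $P_1(n)$. If $\operatorname{tr}v=0$, then $gH_vg^\top$ is invariant under positive scalars. The new law is then absolutely continuous on a translate of $H_v\cap P_1(n)$ in $P_1(n)$.

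From then on every optimal direction is traceless. Indeed, if $x$ and $u_0$ are traceless and $u=u_0+\mu\mathrm I$, then
$$|x\ominus tu|^2=|x\ominus tu_0|^2+n\mu^2t^2 .$$
For an optimal $u$, Lemma 2 shows that $t_u(x)\neq0$ with positive probability. Hence $u_0\ne0$, and $u_0/|u_0|$ would fit strictly better unless $\mu=0$.

The recursion therefore stays in $Y=P_1(n)$, where the exceptional case cannot occur. All later laws are absolutely continuous on hypersurfaces of $P_1(n)$. ∎

## 8. Comparison with rotations

Identify the Lie algebra of $SO(3)$ with $(\mathbb R^3,\times)$, so that $|x|\le\pi$ is the angle of the rotation $e^x$. In the Lie group recursion of [3, 9], a direction is removed by multiplication and the data are not demeaned again. We choose the unit vector $v_k$ to minimize the mean squared distance from $e^{x_k}$ to the subgroup $\{e^{tv}\}$, and set
$$e^{x_{k+1}}=e^{-tv_k}e^{x_k},$$
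where $e^{tv_k}$ is a nearest point of that subgroup. Let $(\hat a_k)=(1,1,1,2,3,5,8,\dots)$, so that $\hat a_{k+2}=\hat a_k+\hat a_{k+1}$ for $k\ge2$.

**Theorem 6.** *For this recursion, Theorem 1 holds for every $N$, with $\hat a_k$ in place of $a_k$ and $\rho=(1+\sqrt5)/2$. Theorem 3 holds with $M=3$ and exponents $\hat a_k$ for every orthonormal basis, under the same hypotheses on $\xi$ and the $\lambda_j$.*

*Proof.* The exponential map of $SO(3)$ is $1$-Lipschitz, so $|x'|\le|w|$ for every direction $v$. Hence $\sigma_{k+1}^2\le\frac23\sigma_k^2$, which replaces Lemma 2.

For small $x$, the symmetric residual $r=x\ominus tv$ satisfies (3) and (5), with the same derivations. Since $e^{x'}=e^{-tv/2}e^re^{tv/2}$, the vector $x'$ is a rotation of $r$ about $v$. Therefore
$$x'=w-\tfrac12\alpha\,v\times w+O(|x|^2|w|),\qquad\langle x',v\rangle=0. \tag{16}$$
The proof of Lemma 3 used centering only in its estimates involving $m$. The lemma thus holds with $m=0$ and $\beta=\|x\|_\infty\,\omega$.

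For small finite data sets we now have $s_2(x_k)=0$ when $k\ge2$. Part (c) gives $\sigma_{k+2}\le C\sigma_k\sigma_{k+1}$, and the first assertion follows as in Theorem 1.

For the second assertion, take $d=2$ in section 6 and use the recurrences
$$\Lambda_{k+2}=\Lambda_k\Lambda_{k+1},\qquad b_{k+2}=b_k+b_{k+1},\qquad B_{k+2}=C_0b_{k+2}^3B_kB_{k+1},$$
with $\Delta=T_kT_{k+1}$ and initial $\delta=\lambda_1\lambda_2\le\eta\lambda_3$. Then (9) and (10) hold with $\hat a_l$ in place of $a_l$, and moreover $\Lambda_l\le\eta^{\hat a_l}$. Hypothesis H2 is replaced by $y_2=0$.

The remainder in (16) is at most $A_R^b\Lambda_k\delta\le\delta$ on $\Omega$. So (13) becomes
$$x'=y_1g_1-\tfrac12y_0y_1\,f_0\times f_1+\text{minor}.$$
Since $f_0\times f_1=\pm f_2$, the coefficient $\kappa_2$ is close to $\pm\frac12$ for every basis. The product $y_0y_1$ has $b_{k+2}$ zeros along $\Gamma$. The rest of the induction applies with $y_0y_1$ in place of $y_0^2y_1$. ∎

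## 9. Conclusion and outlook

On the spaces $X$ considered here, the finite termination of recursive principal component analysis survives for all data only in constant curvature. For finite data sets it is replaced by doubly exponential convergence. A fixed data set is reconstructed to accuracy $\tau$ in at most $\log\log(1/\tau)/\log\rho+O(1)$ steps. When the curvature is not constant and $N\ge\max(M,4)$, the worst-case order depends on the dimension alone.

Several questions are not settled here. Theorem 2 constructs data sets attaining the order, but does not show that almost every data set does. The exact order for $N<M$, and for $N=3$, is left open. Theorem 3 assumes well-separated variances. Without that assumption, axes with equal exponents $a_k$ can rotate among themselves in the early steps, and we have not proved that the same exponents are then generic.
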